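# Exactness of Convex Relaxations for Energy Management Is Undecidable with a Single Quadratic Converter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a limit on conditions for exact convex relaxation of power networks of buffers and converters. A network is called exact if relaxing its converter equations preserves the optimal cost for every horizon, initial state, load and disturbance for which the original problem is feasible. We prove that no algorithm decides exactness. This holds for networks with rational data, one quadratic converter, one stable linear buffer of fixed (large) order and three nodes, which meet all five requirements of Heuts and Donkers. Those requirements are not sufficient, and no checkable condition in their place can be both necessary and sufficient. For this family of networks, we also show what remains computable. Exactness up to a given horizon can be tested in time polynomial in the horizon and the data. Under explicit small-gain bounds, the least regularization weight that enforces exactness can be approximated to any accuracy in polynomial time. If the buffer is only required to have spectral radius at most one, it is undecidable whether any weight works.

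## I. Introduction

Energy management lowers the consumption of a vehicle by coordinating its sources, storage devices and consumers. The resulting optimal control problems are non-convex, because converter losses enter through nonlinear equations. A common remedy is to relax these equations into inequalities, which allows a converter to waste energy. The designer then needs a guarantee that the optimizer gains nothing from this freedom, preferably one that is checked once on the model and holds for all drive cycles.

Such guarantees have been sought for monotone component models [2] and for networks of quadratic converters [3], [4]. Heuts and Donkers [1] unify these settings and state that five requirements on the converters and the network imply exactness. They also propose a regularization for solutions that are not tight. For a single storage unit with a complementarity constraint, a necessary and sufficient condition was recently given in [5], for a given horizon and given data. It is therefore natural to ask whether the requirements of [1] can be sharpened into a test that is necessary and sufficient for all horizons and loads.

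Undecidability is known for other questions about control systems. Recurrent networks with piecewise linear activations simulate Turing machines [6]. Related results concern the stability of saturated linear systems [7], neural network controllers [8] and linear MPC [9], and the stationarity of rectified Hawkes processes [10]. These results do not address exactness of a relaxation. In our setting, there is only one smooth scalar nonlinearity, and the question concerns the sign of its shadow price. Without feedback around the converter, it becomes the positivity problem for linear recurrences [11], whose decidability is, to our knowledge, open.

In this paper, we show that the desired test does not exist. We reduce exactness of a family of single-converter networks to the positivity of one sequence, and encode the halting problem in that sequence. The new ingredients are a simulation whose total discounted activity is known in advance, and an embedding of this simulation in one scalar feedback loop. The result concerns the framework of [1] as a whole. It does not imply that the relaxation fails for the particular vehicle models considered there.

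Section II describes the networks and gives a counterexample to the exactness theorem of [1]. Section III proves the main result and determines what regularization can achieve. Section IV contains a numerical example, and Section V concludes.

## II. Modelling Framework

### A. General description

The problem considered in [1] is

$$
\begin{aligned}
\min\ &\sum_{k=0}^{K-1} a^\top u_k+b^\top y_k\\
\text{s.t. }& h_m(x_{m,k},u_{m,k},y_{m,k})=0,\\
&x_{k+1}=Ax_k+Bu_k+f_k,\qquad x_0=x_{\rm init},\\
&Ex_k+Fu_k+Gy_k+s_k=v_k,
\end{aligned}\tag{1}
$$

with bounds on $x_k$ and $u_k$. The slack $s_k$ is nonnegative at dissipative nodes and zero at conservative ones. The relaxation replaces $h_m=0$ by $h_m\le0$. We denote the optimal values of (1) and of its relaxation by $p_{\rm NC}$ and $p_{\rm CR}$. Theorem 5 of [1] asserts that they are equal under the following requirements:

- *i)* each $h_m$ is convex;
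- *ii)* $\partial h_m/\partial y_m<0$;
- *iii)* $b$ and $G$ have positive entries (zeros are allowed, as in the examples of [1]);
- *iv)* no node is connected both to the output of a subsystem and to its state or input;
- *v)* $F+G\,\partial y/\partial u$ has full row rank.

We separate the data into two parts. The *network* consists of the matrices, cost coefficients, converter models, node types and bounds. A *mission* consists of $K$, $x_{\rm init}$, $(v_k)$ and $(f_k)$, and is *admissible* if (1) is feasible. A network is *exact* if $p_{\rm CR}=p_{\rm NC}$ for every admissible mission.

### B. Optimal control problem

We use two subsystems. The first is a converter with input $u_1$, output $y$ and characteristic $\varphi(u)=u+\tfrac12u^2$, which is model (27) of [1]. The second is a buffer with state $x\in\mathbb R^n$ and scalar inputs $u_2,u_3$. They are joined by three conservative nodes:

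$$
\begin{aligned}
\min\ &\sum_{k=0}^{K-1}(1+\sigma)y_k+u_{3,k}\\
\text{s.t. }&\varphi(u_{1,k})-y_k=0,\qquad x_{k+1}=Ax_k+Bu_{2,k}+f_k,\\
&u_{1,k}-c^\top x_k=v_{1,k},\quad y_k-u_{2,k}=v_{2,k},\quad u_{3,k}-d^\top x_k=v_{3,k},\\
&0\le u_{1,k}\le1,\quad |u_{2,k}|\le2,\quad |u_{3,k}|\le 2,\quad \|x_k\|_\infty\le2 .
\end{aligned}\tag{2}
$$

Such a network is specified by $A\in\mathbb Q^{n\times n}$ and $B,c,d\in\mathbb Q^n$. The entries of $c$ and $d$ may have either sign. The parameter $\sigma\ge0$ is the regularization weight of [1, Sec. III-B], and is zero unless stated otherwise.

Every network (2) meets Requirements *i)–iv)* by inspection. It also meets *v)*, since

$$
F+G\frac{\partial y}{\partial u}=\begin{bmatrix}1&0&0\\ \varphi'(u_1)&-1&0\\0&0&1\end{bmatrix}.
$$

The equations in (2) determine at most one trajectory. The lower bounds below therefore do not come from any difficulty in solving the non-convex problem. They apply to every class of networks that contains the ones we construct.

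### C. Example

**Example 1.** Let $n=1$, $A=0$, $B=1$, $c=-\frac23$ and $d=0$, so that the cost is the total converter output. Take $K=2$, $x_{\rm init}=0$, $f_k=v_{3,k}=0$, $v_{2,k}=\frac58$ and $(v_{1,0},v_{1,1})=(\frac12,\frac56)$. The only feasible point of (2) has $(y_0,y_1)=(\frac58,\frac{85}{72})$, so $p_{\rm NC}=\frac{65}{36}$. In the relaxation, $y_0$ can be raised by $\delta\ge0$, giving the cost $\frac58+\delta+\varphi(\frac56-\frac23\delta)$. This is minimal at $\delta=\frac12$, so $p_{\rm CR}=\frac74<p_{\rm NC}$. No bound is active at either solution.

Hence, [1, Thm. 5] does not hold as stated. Its proof lowers an output to the converter curve whenever the corresponding multiplier vanishes, but this step can violate a node equation. The next section shows how far a corrected theorem can go.

## III. Limits of the Solution Framework

We write $[x]_+=\max(x,0)$, componentwise for vectors, and call this map a rectifier. A sequence $(g_t)_{t\ge0}$ is identified with its power series $g(z)=\sum_t g_tz^t$.

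### A. Testing exactness on a finite horizon

Define

$$
\eta_j=c^\top A^{j-1}B\quad(j\ge1),\qquad \gamma_t=1+\sigma+\sum_{j=1}^t d^\top A^{j-1}B\quad (t\ge0),
$$

with $\eta_0=0$. Starting from $w_0=1$, define the test sequences

$$
e_t=\sum_{i<t}\eta_{t-i}w_i,\qquad w_t=\min(e_t,2e_t)\quad(t\ge1),\qquad \pi_T=\sum_{t=0}^T\gamma_{T-t}w_t. \tag{3}
$$

The following lemma is an adjoint sensitivity argument. That one recursion covers all converter slopes is reminiscent of the explicit Bellman solutions for positive systems in [12].

**Lemma 2.** *A network (2) has $p_{\rm CR}=p_{\rm NC}$ for all admissible missions of horizon at most $K$ if and only if $\pi_0,\dots,\pi_{K-1}\ge0$.*

*Proof.* For a horizon $T+1$ and slopes $\theta_0,\dots,\theta_T\in[1,2]$, define prices backwards in time by

$$
\mu_k=\gamma_{T-k}+\sum_{i=k+1}^T\eta_{i-k}\theta_i\mu_i .
$$

Exchanging the order of summation shows that every sequence $(\omega_k)$ satisfies

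$$
\sum_{k=0}^T\gamma_{T-k}\omega_k=\sum_{k=0}^T\mu_k\Big(\omega_k-\theta_k\sum_{i<k}\eta_{k-i}\omega_i\Big). \tag{4}
$$

In particular,

$$
\pi_T=\mu_0+\sum_{k=1}^T\mu_k(w_k-\theta_ke_k). \tag{5}
$$

Suppose that $\pi_0,\dots,\pi_{K-1}\ge0$. We show by induction on $T<K$ that all prices are nonnegative, for all slopes. For $k\ge1$, the price $\mu_k$ is the initial price for a shorter horizon with shifted slopes, so it is nonnegative. Since $w_k\le\theta_ke_k$, equation (5) gives $\mu_0\ge\pi_T\ge0$.

Now take an admissible mission of horizon $T+1\le K$ and its solution of (2), and put $\theta_k=\varphi'(u_{1,k})$. Let $\Delta$ denote the deviation from this solution of any feasible point of the relaxation. The linear constraints give $\Delta u_{1,k}=\sum_{i<k}\eta_{k-i}\Delta y_i$, and the cost changes by

$$
\sum_k\gamma_{T-k}\Delta y_k=\sum_k\mu_k(\Delta y_k-\theta_k\Delta u_{1,k}), \tag{6}
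$$

where we used (4). Convexity of $\varphi$ gives $\Delta y_k\ge\theta_k\Delta u_{1,k}$. Hence (6) is nonnegative and $p_{\rm CR}=p_{\rm NC}$.

Conversely, let $\pi_T<0$ for some $T<K$. For $k\ge1$, choose $\theta_k\in\{1,2\}$ with $\theta_ke_k=w_k$. Then $\mu_0=\pi_T<0$ by (5). By continuity, $\mu_0<0$ also holds for some slopes that all lie in $(1,2)$. With these slopes, consider the mission of horizon $T+1$ given by

$$
x_{\rm init}=0,\quad f_k=0,\quad v_{1,k}=\theta_k-1,\quad v_{2,k}=\varphi(\theta_k-1),\quad v_{3,k}=0.
$$

Its solution has $x_k=0$, $u_{1,k}=\theta_k-1$ and $u_{2,k}=u_{3,k}=0$, with no active bound. Raise $y_0$ by a small $\delta>0$ and keep all later converter equations satisfied. The result is feasible for the relaxation, and by (6) its cost differs by $\mu_0\delta+O(\delta^2)<0$. ∎

The numbers in (3) have bit length polynomial in $K$ and the size of the data, so this test takes polynomial time in these quantities. The next lemma puts it in a form that is easier to program.

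**Lemma 3.** *Let $\ell(z)$ and $g(z)$ be rational functions over $\mathbb Q$, regular at zero, with $\ell_0=0$ and $g_0=1$. Define*

$$
r_0=-1,\qquad r_T=\Big[\sum_{s<T}\ell_{T-s}r_s\Big]_+\quad(T\ge1). \tag{7}
$$

*One can compute a network (2) whose test sequences for $\sigma=0$ are $w=-(1+\ell)r$ and $\pi=-gr$. Its order is bounded in terms of the degrees of $\ell$ and $g$. Every nonzero eigenvalue of $A$ is the reciprocal of a pole of $\ell/(1+\ell)$ or $g/(1+\ell)$.*

*Proof.* Put $\eta=\ell/(1+\ell)$ and $\gamma=g/(1+\ell)$. The controllable canonical form for their least common denominator gives rational $A,B,c,p$ with

$$
\eta_j=c^\top A^{j-1}B,\qquad\gamma_j=p^\top A^jB, \tag{8}
$$

and with the stated order and eigenvalues. Since $\gamma_0=1$, the choice $d=(A-I)^\top p$ gives $\gamma_t=1+\sum_{j=1}^t d^\top A^{j-1}B$, as required.

Let $w=-(1+\ell)r$. Then $e=\eta w=-\ell r$ and $w=e-r$. Thus $w_0=1$, and (7) gives $w_t=e_t-[-e_t]_+=\min(e_t,2e_t)$ for $t\ge1$. So $w$ is the sequence in (3), and $\pi=\gamma w=-gr$. ∎

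### B. Undecidability of exactness

A FRACTRAN program is a finite list of positive fractions $\mathsf a_j/\mathsf b_j$, $j=1,\dots,J$, in lowest terms. It replaces a positive integer $\nu$ by $\nu\mathsf a_j/\mathsf b_j$ for the first $j$ such that $\mathsf b_j$ divides $\nu$, and halts if there is no such $j$. There is a program for which the set of halting inputs is complete among the recursively enumerable sets, and hence undecidable [13]; the underlying arithmetic encoding of registers is due to Minsky [14]. We fix such a program.

Simulating a program with rectifiers is standard [6]. However, in our embedding every rectifier output contributes to $\pi$, so a halting flag cannot be read off by itself. We need a simulation whose total discounted output is known in advance. Most outputs can be paired with their complements, but the outputs of zero tests cannot. We therefore cancel each successful zero test beforehand, at the moment when the timer that will trigger it is loaded.

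**Lemma 4.** *There is an integer $N$ with the following property. From $\nu\ge1$ and a rational $\lambda\in(0,\frac12)$, one can compute rational $W\in[-4,4]^{N\times N}$ with zero diagonal, $\beta\in[-4,4]^N$, $X_1\in[0,2]^N$ and $\tau,\tau'$ such that:*

*(a) the iterates $X_{t+1}=[WX_t+\beta]_+$ stay in $[0,2]^N$;*

*(b) $0\le\tau+\tau'\lambda^t\le2N\lambda$ for all $t\ge1$;*

*(c) the numbers*

$$
D_t=\tau+\tau'\lambda^t-\sum_{s=1}^t\lambda^s\,\mathbf 1^\top X_s
$$

*are positive for all $t\ge1$ if the program does not halt on $\nu$, and satisfy $\limsup_t D_t<0$ if it halts.*

*Proof.* **A machine with one timer.** Consider a machine with a control state $q$ in a finite set $\mathcal Q$, a timer $m$ and a store $\bar m$. One step is

$$
(q,m,\bar m)\mapsto
\begin{cases}(\delta_0(q),\,m-1,\,\bar m+\iota(q)),&m>0,\\(\delta_1(q),\,\bar m,\,0),&m=0.\end{cases}
$$

Let $\mathsf b_0=\prod_{j=1}^J\mathsf b_j$. The control states are an absorbing state *halt* and the pairs $(j,i)$, with $0\le j\le J$ and $i$ a residue modulo $\mathsf b_j$. We set:

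- $\delta_0(j,i)=(j,i+1)$;
- $\iota(0,i)=\iota(\textit{halt})=1$;
- for $j\ge1$: $\iota(j,0)=\mathsf a_j$, $\iota(j,i)=0$ if $i\ne0$, and $\delta_1(j,i)=(0,0)$;
- $\delta_1(0,i)=(j,0)$ for the first $j\ge1$ with $\mathsf b_j\mid i$, and $\delta_1(0,i)=\textit{halt}$ if there is none.

The machine starts at time $0$ in $((0,0),\nu,0)$. One countdown copies the current integer and finds the applicable fraction. The next multiplies by that fraction. Thus *halt* is reached if and only if the program halts. The timer is always reloaded with a positive integer.

**Rectifiers for one step.** Let $\zeta_t=1$ if $m_t=0$, and $\zeta_t=0$ otherwise. Encode the configuration as

$$
\xi_t=(\mathbf e_{q_t},\chi_t,\alpha_t,\rho_t),\qquad \chi_t=2^{-m_t},\quad\alpha_t=2^{-\bar m_t},\quad\rho_t=\lambda^{\bar m_t},
$$

where $\mathbf e_q$ is a unit vector in $\mathbb R^{\mathcal Q}$. Since reloads are positive, $m_{t+1}=0$ exactly when $m_t=1$. Therefore

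$$
\zeta_{t+1}=[4\chi_t-1-3\zeta_t]_+ . \tag{9}
$$

Let $H(q)$ be the indicator of $q=\textit{halt}$, and define

$$
\begin{aligned}
L_{q,0}&=\big(\mathbf e_{\delta_0(q)},\ 2\chi_t,\ 2^{-\iota(q)}\alpha_t,\ \lambda^{\iota(q)}\rho_t,\ 1+H(q)\big),\\
L_{q,1}&=\big(\mathbf e_{\delta_1(q)},\ \alpha_t,\ 1,\ 1,\ 1-\rho_t+H(q)\big).
\end{aligned}
$$

All entries lie in $[0,2]$. For the current mode $(q_t,\zeta_t)$, this vector consists of $\xi_{t+1}$ followed by $1-\zeta_t\rho_t+H(q_t)$. The mismatches

$$
\Omega_{q,0}=1-(\mathbf e_{q_t})_q+\zeta_t,\qquad \Omega_{q,1}=2-(\mathbf e_{q_t})_q-\zeta_t
$$

vanish for the current mode and are at least one for all other modes.

Layer $t+1$ consists of the unit (9) and the following units. For each mode, with mismatch $\Omega$, and each entry $L$ of its vector, include $[L-2\Omega]_+$. For every entry except the last, also include $[2-L-2\Omega]_+$.

The units of all modes other than the current one are zero. Hence each coordinate of $\xi_{t+1}$ is the sum over the modes of the corresponding units $[L-2\Omega]_+$. For $t\ge1$, layer $t+1$ is thus a rectified affine function of layer $t$, with all coefficients in $[-4,4]$. All units take values in $[0,2]$. With $C=2|\mathcal Q|+7$, a layer has $2|\mathcal Q|C+1$ units, and layer $t+1$ sums to

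$$
C+\zeta_{t+1}-\zeta_t\rho_t+H(q_t). \tag{10}
$$

Let $X_t$ consist of two copies of layer $t$, each computed from the other copy of the preceding layer. Then $W$ has zero diagonal, $N=4|\mathcal Q|C+2$, and (a) holds.

**The discounted total.** Let $t_1=\nu<t_2<\cdots$ be the times at which $\zeta_t=1$. Then $t_{j+1}=t_j+1+\bar m_{t_j}$, so $\lambda^{t_j+1}\rho_{t_j}=\lambda^{t_{j+1}}$. Consequently,

$$
\sum_{s=1}^t\lambda^s(\zeta_s-\zeta_{s-1}\rho_{s-1})=\sum_{t_j\le t}\lambda^{t_j}-\sum_{t_j<t}\lambda^{t_{j+1}} . \tag{11}
$$

This equals $\lambda^\nu$ if $t$ is one of the $t_j$. Otherwise it equals $\lambda^\nu-\lambda^{t^+}$, where $t^+$ is the first $t_j$ after $t$. In both cases it lies in $[\lambda^\nu-\lambda^{t+1},\lambda^\nu]$.

Define $\tau,\tau'$ by

$$
\tau+\tau'\lambda^t=2\Big(\lambda^\nu+\lambda^{t+1}+C\sum_{s=1}^t\lambda^s\Big).
$$

This is at most $(4+4C)\lambda\le2N\lambda$, which gives (b). By (10) and (11),

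$$
\lambda^{t+1}\ \le\ \tfrac12D_t+\sum_{s=1}^t\lambda^sH(q_{s-1})\ \le\ 2\lambda^{t+1},
$$

which gives (c). ∎

We next replace the $N$ rectifiers by the single rectifier in (7), assigning a time slot to each unit. A time-invariant kernel cannot tell slots from other instants, so we make it negative at every lag, which keeps the rectifier silent between slots. The resulting inhibition is made predictable by a filler slot after each unit.

**Lemma 5.** *There is an integer $P$ with the following property. From $\nu$, one can compute $\ell$ and $g$ as in Lemma 3, of degrees bounded independently of $\nu$, such that $r$ is bounded, $|\ell_1|=2$, $|\ell_T|\le3$ and $|g_T|\le4^T$. Moreover, $\pi=-gr$ satisfies*

$$
\pi_{(t+1)P}=4^{(t+1)P}D_t\quad(t\ge1),\qquad \pi_T>0\ \text{ for all other }T,
$$

*where $D_t$ is given by Lemma 4 for a fixed $\lambda$.*

*Proof.* **Slots.** Put $o_i=3\cdot2^i-1$ for $1\le i\le2N$, and $P=3\cdot2^{2N+2}$. For $t\ge1$ and $1\le i\le N$, call $tP+o_{2i-1}$ the *main slot* and $tP+o_{2i}$ the *filler slot* of $(t,i)$. All slots are congruent to $2$ modulo $3$, so the lag between two slots is a multiple of $3$.

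The nonzero differences $o_i-o_j$ are distinct and smaller than $P/4$ in absolute value. Hence, for $i\ne j$, the lag

$$
T_{ij}=P+o_{2i-1}-o_{2j-1}
$$

occurs between two slots only if they are the main slots of $(t,i)$ and $(t-1,j)$ for some $t$.

Set

$$
M_i=\big(4^{-o_{2i-1}}-4^{-o_{2i}}\big)^{-1}\ge1,\qquad M=\sum_iM_i,\qquad\kappa=\frac1{100M},\qquad\lambda=\kappa\,4^{-P},
$$

and apply Lemma 4 with this $\lambda$. This is not circular, because $N$ does not depend on $\lambda$. We will arrange that $r_1=2$ and, for $T\ge2$,

$$
r_T=\begin{cases}\kappa^tM_iX_{t,i}&\text{at the main slot of }(t,i),\\ \kappa^tM_i(2-X_{t,i})&\text{at the filler slot of }(t,i),\\0&\text{otherwise.}\end{cases} \tag{12}
$$

The values in (12) sum to $2M\kappa/(1-\kappa)<\frac1{40}$. Their sum over the slots before the main slot of $(t,i)$ does not depend on $X$, and equals

$$
S_{t,i}=2M\sum_{s=1}^{t-1}\kappa^s+2\kappa^t\sum_{j<i}M_j .
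$$

**The feedback kernel.** Let $\beta^{(1)}=X_1$, and $\beta^{(t)}=\beta$ for $t\ge2$. For $T\ge1$, define

$$
\ell_T=\begin{cases}
-2&T=1,\\
-1+\kappa W_{ij}M_i/M_j&T=T_{ij},\ i\neq j,\\
-2-S_{t,i}-\kappa^tM_i\beta^{(t)}_i&\text{at the main slot of }(t,i),\\
-2-S_{t,i}-2\kappa^tM_i&\text{at the filler slot of }(t,i),\\
-1&\text{otherwise.}
\end{cases}
$$

These cases are disjoint. The value $\ell_T$ is within $0.1$ of $-2$ at $T=1$ and at the slots, and within $0.1$ of $-1$ elsewhere.

By (7), $r_1=2$, and for $T\ge2$,

$$
r_T=\Big[-\ell_T+2\ell_{T-1}+\sum_{2\le s<T}\ell_{T-s}r_s\Big]_+ . \tag{13}
$$

We verify (12) by induction. If $T$ is not a slot, the sum in (13) is nonpositive and $-\ell_T+2\ell_{T-1}\le1.1-1.8<0$, so $r_T=0$.

If $T$ is a slot, then $\ell_{T-1}=-1$. At the main slot of $(t,i)$, the sum in (13) is

$$
-S_{t,i}+\kappa^tM_i\sum_jW_{ij}X_{t-1,j},
$$

with the second term absent if $t=1$. Here we used the uniqueness of the lags and $W_{ii}=0$. Thus $r_T=\kappa^tM_iX_{t,i}$. At the filler slot, the sum is $-S_{t,i}-\kappa^tM_iX_{t,i}$, so $r_T=\kappa^tM_i(2-X_{t,i})$. This proves (12).

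**The cost kernel.** Put $C'=2\sum_iM_i4^{-o_{2i}}$, and note that $C'\le N$. Define $g_T=4^T$, except that

$$
g_T=4^T\Big(\tfrac12+\tau+\tau'\lambda^t+C'\sum_{s=1}^t\lambda^s\Big)\qquad\text{for }T=(t+1)P,\ t\ge1 .
$$

The bracket lies between $\frac12$ and $\frac12+4N\lambda<1$, so $0<g_T\le4^T$ for all $T$. We have $\pi_0=1$ and, for $T\ge1$,

$$
\pi_T=g_T-2g_{T-1}-\sum_{2\le s\le T}g_{T-s}r_s .
$$

If $T$ is not one of the exceptional times, this is at least $4^T(1-\frac12-\frac1{40})>0$.

If $T=(t+1)P$ with $t\ge1$, then neither $T-1$ nor $T-s$, for a slot $s$, is divisible by $3$. Therefore

$$
4^{-T}\pi_T=\tau+\tau'\lambda^t+C'\sum_{s=1}^t\lambda^s-\sum_{2\le s\le T}4^{-s}r_s .
$$

By (12) and the choice of $M_i$, the slots of layer $t'$ contribute $\lambda^{t'}(\mathbf 1^\top X_{t'}+C')$ to the last sum. The layers that occur are $t'=1,\dots,t$, so $4^{-T}\pi_T=D_t$.

Finally, consider a residue class modulo $P$, with $T\ge2P$ and $t=\lfloor T/P\rfloor$. On it, $\ell_T$ is a rational combination of $1$ and $\kappa^t$, and $g_T$ is a rational combination of $4^{Pt}$ and $\kappa^t$. Hence

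$$
(1-z^P)(1-\kappa z^P)\,\ell(z)\qquad\text{and}\qquad(1-4^Pz^P)(1-\kappa z^P)\,g(z)
$$

are computable polynomials of degree less than $4P$. ∎

We can now state the main result. It holds even under the small-gain bounds

$$
\|A\|_\infty\le\tfrac12,\qquad\|B\|_\infty\le\tfrac14,\qquad\|c\|_1\le\tfrac14 . \tag{14}
$$

**Theorem 6.** *There is an integer $n$ such that exactness is undecidable for networks (2) of order $n$ that have entrywise nonnegative $A,B$ and satisfy (14). The inexact networks in this class form a complete recursively enumerable set. The shortest horizon at which an inexact network has a gap is not bounded by any computable function of the size of its description.*

*Proof.* Apply Lemma 3 to the functions of Lemma 5. By Lemmas 2 and 4, the resulting network is exact if and only if the program does not halt on $\nu$. Padding with zeros makes its order independent of $\nu$.

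We now modify the realization (8), recomputing $d=(A-I)^\top p$ at the end. Write $A=A^+-A^-$ and $B=B^+-B^-$ with nonnegative parts, and replace $(A,B,c,p)$ by

$$
\begin{bmatrix}A^+&A^-\\A^-&A^+\end{bmatrix},\quad\begin{bmatrix}B^+\\B^-\end{bmatrix},\quad\begin{bmatrix}c\\-c\end{bmatrix},\quad\begin{bmatrix}p\\-p\end{bmatrix}.
$$

This leaves $\eta$ and $\gamma$ unchanged. The same is true if we multiply $B$ by a small positive rational and divide $c$ and $p$ by it. Finally, multiply $A$ and $c$ by a small rational $\varepsilon>0$. This multiplies each of $\eta_j,\gamma_j,w_j,\pi_j$ by $\varepsilon^j$, so all signs are preserved. These steps achieve nonnegativity and (14).

We have thus reduced halting to inexactness. Conversely, inexactness is recognized by computing (3) until some $\pi_T$ is negative. A computable bound on the first such $T$ would decide exactness, which completes the proof. ∎

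The number of converters is minimal, since without a converter there is nothing to relax. Theorem 6 also rules out certificates of unbounded size, such as sum-of-squares certificates of arbitrary degree. If every exact network had a finite, mechanically verifiable certificate, we could search for one in parallel with (3) and so decide exactness.

### C. Enforcing exactness by regularization

The remedy proposed in [1, Sec. III-B] is to put additional weight on the converter output. Since (2) has at most one feasible point, the weight $\sigma$ does not alter its solution. The only question is whether that solution becomes optimal for the relaxation.

**Theorem 7.** *For networks (2), the following hold.*

*(a) Under (14), the weights $\sigma\ge0$ that make the network exact form an interval $[\sigma^*,\infty)$ with $\sigma^*<\infty$. The number $\sigma^*$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the size of the data. Whether $\sigma^*=0$ is undecidable.*

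*(b) For some fixed order, and with (14) replaced by the condition that $A$ has spectral radius at most one, no algorithm distinguishes networks that are exact for $\sigma=0$ from networks that are inexact for every $\sigma\ge0$.*

*Proof.* Let $\pi_T$ denote the test sequence for $\sigma=0$, and put $V_T=\sum_{t\le T}w_t$. The sequence $w$ does not depend on $\sigma$. By Lemma 2, the network is exact for the weight $\sigma$ if and only if

$$
\pi_T+\sigma V_T\ge0\quad\text{for all }T. \tag{15}
$$

(a) By (14), $|\eta_j|\le2^{-j}/8$, so $|w_t|\le\frac14\sum_{j=1}^t2^{-j}|w_{t-j}|$. Induction gives $|w_t|\le\frac18(\frac58)^{t-1}$ for $t\ge1$, and hence $\frac23\le V_T\le\frac43$. Moreover,

$$
|\pi_T-\pi_{T-1}|=\Big|w_T+\sum_{j=1}^Td^\top A^{j-1}B\,w_{T-j}\Big|\le(1+2\|d\|_1)\big(\tfrac58\big)^T .
$$

Thus $\sigma^*=\max\{0,\sup_T(-\pi_T/V_T)\}$ is finite. The ratio $\pi_T/V_T$ differs from each of its later values by $O\big((1+\|d\|_1)(\frac58)^T\big)$. Computing $O(k+\log(2+\|d\|_1))$ terms exactly therefore gives the required accuracy. The last statement is Theorem 6.

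(b) With $\ell$ and $g$ from Lemma 5, apply Lemma 3 to $\ell(z/4)$ and $g(z/4)/(1-z^P)$. Neither has a pole in the open unit disc. On the closed disc,

$$
|\ell(z/4)|\le\tfrac12+3\sum_{j\ge2}4^{-j}=\tfrac34 ,
$$

so $1+\ell(z/4)$ has no zero there. Hence $A$ has spectral radius at most one.

The solution of (7) is now $r(z/4)$. Since the sequences $\ell$ and $r$ are bounded, the new $w$ is absolutely summable and $V_T$ is bounded. In terms of the sequence $\pi$ of Lemma 5, the new test sequence is

$$
\tilde\pi_T=\sum_{0\le j\le T/P}4^{-(T-jP)}\pi_{T-jP}.
$$

If the program does not halt, all terms are positive and the network is exact for $\sigma=0$. If it halts, then $\tilde\pi_{(t+1)P}$ equals a constant plus $\sum_{s=1}^tD_s$. This tends to $-\infty$ by Lemma 4(c), so (15) fails for every $\sigma$. ∎

## IV. Numerical Example Showing a Late Loss of Exactness

The networks of Theorem 6 are large, but a late onset of the gap can already be seen with a scalar buffer. For an integer $L\ge1$, take

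$$
A=\tfrac12,\qquad B=\tfrac14,\qquad c=0,\qquad d=-2(1+\epsilon),\qquad \epsilon=\frac1{2^L-1}.
$$

Then (14) holds and $w_t=0$ for $t\ge1$. The left-hand side of (15) is $\sigma+\epsilon(2^{L-T}-1)$. Without regularization, the relaxation is exact for every admissible mission of at most $L+1$ steps, and inexact for some mission of $L+2$ steps. The least weight that makes the network exact is $\sigma^*=\epsilon$. Here the horizon of the first failure can be read off from the data. By Theorem 6, no computable estimate does this in general.

The network of Example 1 is stable but violates (14). For it, $\pi_1+\sigma V_1=-\frac13(1+\sigma)$, so no weight helps. Stability alone is therefore not enough for Theorem 7(a).

## V. Conclusion

We have shown that exactness of the convex relaxation over all admissible missions is undecidable in the framework of [1], already for one quadratic converter and one stable buffer of fixed order. Any corrected and checkable version of the requirements of [1] must therefore reject some exact networks, or restrict the class of models. For the networks (2), two weaker guarantees can be computed efficiently: exactness up to a given horizon, and, under the small-gain bounds (14), exactness on all horizons with a nearly minimal regularization weight. We have not tried to minimize the order of the buffer, and the smallest order at which exactness becomes undecidable remains open.
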